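# A short error analysis of Semi-Supervised regression with Parzen Windows

Claude

*Autonomous unpublished manuscript*

*Keywords:* Semi-Supervised Learning; Parzen Windows; Least square regression; Reproducing kernel Hilbert spaces

**Abstract.** We give a short, self-contained proof of the learning rate stated by Lv and Feng for kernel regression weighted by a Parzen density estimator. Their statement needs two corrections, and we show by examples that both are necessary. The rate always holds in the density-weighted norm, and it holds in the unweighted norm exactly when a deterministic approximation condition is met. For windows that change sign, the sample size must be large enough for the confidence level. The exponent, the logarithmic confidence factor and the full range of regularity are unchanged.

## 1. Introduction

In many learning problems inputs are cheap and labels are expensive. Semi-Supervised methods exploit this by extracting information about the input distribution from unlabeled points [1]. Lv and Feng [7] proposed to estimate the input density by Parzen Windows [9] and to use the estimate as a weight in regularized least squares. Their error analysis is close to that of Mukherjee and Zhou [8] for gradient learning. Weighted kernel regression has since been studied under covariate shift, with prescribed weights [3] and with estimated density ratios [6], but we know of no other proof of the theorem of [7]. We begin by recalling its setting.

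**Definition 1.** A continuous function $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is a *basic window function* if $\int_{\mathbb R^d}\Phi(x,u)\,du=1$ for every $x$ and, for some $q>d+2$ and $c_q>0$,
$$|\Phi(x,u)|\le \gamma(u-x),\qquad \gamma(v):=c_q(1+|v|)^{-q}.\tag{1.1}$$
We write $\Phi_\sigma(x,u)=\sigma^{-d}\Phi(x/\sigma,u/\sigma)$.

Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. The data are $z_i=(x_i,y_i)\sim\rho$ for $1\le i\le m$ and $x_j\sim\rho_X$ for $m<j\le N:=m+n$, all independent. Let $K$ be a Mercer kernel on $X$ with $|K|\le\kappa$ and reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(\cdot,x)$. Then $\|f\|_\infty\le\sqrt\kappa\|f\|_K$. The estimator $f^\sigma_{\mathbf z,\lambda}$ is the minimizer over $\mathcal H_K$ of
$$J(f)=\frac1{mN}\sum_{i=1}^m\sum_{j=1}^N\Phi_\sigma(x_i,x_j)\big(f(x_i)-y_i\big)^2+\lambda\|f\|_K^2.\tag{1.2}$$

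**Assumption 1.** The marginal $\rho_X$ has a density $p$, and there are $0<\tau\le1$ and $c_p>0$ with
$$\rho_X\{x\in X:\operatorname{dist}(x,\mathbb R^d\setminus X)\le s\}\le c_p^2s^{2\tau}\qquad(s>0),\tag{1.3}$$
$$p(x)\le c_p,\qquad |p(x)-p(u)|\le c_p|x-u|^\tau\qquad(x,u\in X).\tag{1.4}$$

Put $d\omega=p\,d\rho_X=p^2dx$, $V_p=\omega(X)$ and $\nu=\omega/V_p$. We abbreviate the norm of $L^2_\mu$ to $\|\cdot\|_\mu$. The operator $L_Kf=\int_Xf(x)K_x\,d\nu(x)$ is self-adjoint and positive on $L^2_\nu$. Define
$$T=V_pL_K,\qquad f_\lambda=(T+\lambda I)^{-1}Tf_\rho.$$
The regularity hypothesis of [7] is $L_K^{-r}f_\rho\in L^2_{\rho_X}$. It implies the one below, because $L^2_{\rho_X}\subset L^2_\nu$.

**Theorem 1.** *Let Assumption 1 hold, and let $f_\rho=L_K^rg$ with $g\in L^2_\nu$ and $0<r\le1$. Take*
$$\lambda=\sigma^\tau=m^{-\frac{\tau}{2\tau(r+1)+d}}.$$

(a) *There is a constant $\widetilde C$, independent of $m$, $n$ and $\delta\in(0,1)$, with the following property. Set*
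$$\eta=\widetilde C\log\Big(\frac2\delta\Big)\Big(\frac1m\Big)^{\frac{\tau r}{2\tau(r+1)+d}}.$$
*If $\Phi\ge0$, or if $\eta\le1$, then with confidence $1-\delta$ the minimizer of (1.2) exists, is unique, and satisfies*
$$\|f^\sigma_{\mathbf z,\lambda}-f_\lambda\|_K\le\eta,\qquad \|f^\sigma_{\mathbf z,\lambda}-f_\rho\|_\nu\le\eta.$$

(b) *Statement (a) holds with $\|\cdot\|_{\rho_X}$ in place of $\|\cdot\|_\nu$ if and only if*
$$\|f_\lambda-f_\rho\|_{\rho_X}=O(\lambda^r)\qquad(m\to\infty).\tag{1.5}$$
*In particular it holds whenever $\inf_Xp>0$.*

Theorem 1 of [7] asserts the bound in $L^2_{\rho_X}$ without (1.5), and without any proviso for signed windows. **In that literal form it is false.** Example 1 satisfies all its hypotheses and violates its conclusion. The faulty step is [7, (4.3)], which uses a spectral estimate in $L^2_{\rho_X}$, where $L_K$ need not be self-adjoint. Part (b) recovers the $L^2_{\rho_X}$ rate for every problem in which that rate is true. Example 2 shows that for a signed window the minimizer can fail to exist. The proviso $\eta\le1$ excludes only the range in which the zero function already has error at most $M\eta$, and clipping the estimator removes the proviso (Remark 1).

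The argument of [7] introduces a second, $\sigma$-dependent integral operator and its regularizing function. It compares the two operators by splitting the domain, and the two functions by a resolvent identity. It also needs a McDiarmid–Bernstein inequality, with a conditional variance estimate for each data point. We use none of these steps. We expand $J$ directly at $f_\lambda$ and bound its gradient there. The fluctuation of the gradient requires one second moment, and its mean requires one application of the Cauchy–Schwarz inequality. Comparison with $f_\lambda$ through the normal equation is the method of Smale and Zhou [12] for unweighted regression. The other standard ideas are credited, and proved, where they occur.

Section 2 contains the expansion. Sections 3 and 4 treat the fluctuation and the mean. Section 5 completes the proof and gives the two examples.

## 2. Semi-Supervised algorithm as an average over pairs

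From now on the hypotheses of Theorem 1 are in force, and $C$ denotes constants independent of $m,n,\delta$. The choice of parameters gives
$$\lambda\le1,\qquad\sigma^\tau=\lambda,\qquad\sigma^{-d}=m\lambda^{2r+2},\qquad \eta=\widetilde C\lambda^r\log(2/\delta).\tag{2.1}$$
The definition of $f_\lambda$ can be written as
$$\lambda f_\lambda=\int_X\big(f_\rho(x)-f_\lambda(x)\big)K_x\,p(x)^2dx,\tag{2.2}$$
which identifies $f_\lambda$ with an element of $\mathcal H_K$. Taking the inner product with $f_\lambda$ in $\mathcal H_K$ yields
$$\|f_\lambda\|_\omega^2+\lambda\|f_\lambda\|_K^2=\langle f_\rho,f_\lambda\rangle_\omega\le\|f_\rho\|_\omega^2\le V_pM^2.\tag{2.3}$$

For a function $H$ on $Z\times X$, write
$$\widehat H=\frac1{mN}\sum_{i=1}^m\sum_{j=1}^NH(z_i,x_j),\qquad \mathbb EH=\iint H(z,u)\,d\rho(z)\,d\rho_X(u).$$
We need two such functions. With $z=(x,y)$, let
$$h(z,u)=\Phi_\sigma(x,u)\big(y-f_\lambda(x)\big)K_x,\qquad A(z,u)=\Phi_\sigma(x,u)\langle\cdot,K_x\rangle_KK_x.$$
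They take values in separable Hilbert spaces, namely $\mathcal H_K$ and the space of Hilbert–Schmidt operators on $\mathcal H_K$. Expanding the squares in (1.2) gives
$$J(f_\lambda+f)=J(f_\lambda)-2\langle\widehat h-\lambda f_\lambda,f\rangle_K+\langle(\widehat A+\lambda I)f,f\rangle_K.$$
Hence, if $\widehat A\succeq-\frac\lambda2I$, then $J$ has the unique minimizer $f_\lambda+(\widehat A+\lambda I)^{-1}(\widehat h-\lambda f_\lambda)$, and
$$\|f^\sigma_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac2\lambda\|\widehat h-\lambda f_\lambda\|_K.\tag{2.4}$$
When $\Phi\ge0$ we have $\widehat A\succeq0$, and everything said about $A$ below can be skipped.

## 3. Sample error estimate

The next lemma combines Hoeffding's averaging argument [4, Section 5], in the coloring form used by Janson [5], with the hyperbolic cosine bound of Pinelis and Sakhanenko [11] (see also [10, proof of Theorem 3.2]). Related inequalities for Hilbert-valued U-statistics appear in [2].

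**Lemma 1.** *Let $\varepsilon>0$, and let $H$ be a measurable map from $Z\times X$ to a separable Hilbert space, with $\|H\|\le\varepsilon m$ everywhere and $\mathbb E\|H\|^2\le\varepsilon^2m$. Then with confidence $1-\delta$,*
$$\|\widehat H-\mathbb EH\|\le12\,\varepsilon\log(2/\delta).$$

**Proof.** Independent centered vectors $\xi_i$ of norm at most $1$ satisfy
$$\mathbb E\cosh\Big\|\sum_i\xi_i\Big\|\le\exp\Big(\sum_i\mathbb E\|\xi_i\|^2\Big).\tag{3.1}$$
To see this, fix a vector $a$ and let $\xi$ be one of the $\xi_i$. The second derivative of $t\mapsto\|a+t\xi\|^{2k}$ is at most $2k(2k-1)\|a+t\xi\|^{2k-2}\|\xi\|^2$. Summing the power series of $\psi(t)=\cosh\|a+t\xi\|$ gives $\psi''(t)\le\|\xi\|^2\psi(t)\le e^t\|\xi\|^2\psi(0)$ on $[0,1]$. Since $\mathbb E\psi'(0)=0$ and $\int_0^1(1-t)e^tdt<1$, Taylor's formula gives $\mathbb E\cosh\|a+\xi\|\le(1+\mathbb E\|\xi\|^2)\cosh\|a\|$. Iterating proves (3.1).

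Now read indices modulo $N$ and set
$$\xi_{i,s}=\frac{H(z_i,x_{i+s})-\mathbb EH}{2\varepsilon m},\qquad W=\frac1{3N}\sum_{s=1}^{N-1}\sum_{i=1}^m\xi_{i,s}.$$
Then $\|\xi_{i,s}\|\le1$, and so
$$\|\widehat H-\mathbb EH\|=\Big\|6\varepsilon W+\frac{2\varepsilon}N\sum_{i=1}^m\xi_{i,0}\Big\|\le6\varepsilon\|W\|+2\varepsilon.$$

Fix $s\ne0$. Each of the pairs $\{i,i+s\}$, $1\le i\le m$, meets at most two of the others. A greedy coloring therefore divides them into three classes, each consisting of disjoint pairs. Within a class the $\xi_{i,s}$ are independent and centered, with $\mathbb E\|\xi_{i,s}\|^2\le1/(4m)$. By (3.1), their sum $S$ has $\mathbb E\cosh\|S\|\le e^{1/4}$.

The vector $W$ is a convex combination of these $3(N-1)$ sums and $0$, so $\mathbb E\cosh\|W\|\le e^{1/4}$ by convexity. Markov's inequality gives $\|W\|\le\log(2/\delta)+\frac14$ with confidence $1-\delta$. The lemma follows because $\frac72<6\log2$. □

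**Proposition 1.** *With confidence $1-\delta$,*
$$\|\widehat h-\mathbb Eh\|_K+\|\widehat A-\mathbb EA\|_{\rm HS}\le C\lambda^{r+1}\log(2/\delta).$$

**Proof.** The norms of $h$ and $A$ are both at most $G:=C|\Phi_\sigma(x,u)|(1+|f_\lambda(x)|)$. By (2.3), $\|f_\lambda\|_\infty\le C\lambda^{-1/2}$. Hence (2.1) gives
$$G\le C\sigma^{-d}\lambda^{-1/2}\le Cm\lambda^{r+1}.$$
For $x\in X$ and $u=x+\sigma v\in X$, condition (1.4) gives $p(u)\le p(x)+c_p\lambda|v|^\tau$. Therefore
$$\int_X\Phi_\sigma(x,u)^2p(u)\,du\le\sigma^{-d}\int_{\mathbb R^d}\gamma(v)^2\big(p(x)+c_p\lambda|v|^\tau\big)dv\le C\sigma^{-d}\big(p(x)+\lambda\big).$$
Integrating in $x$ and using (2.3) again, we get
$$\mathbb EG^2\le C\sigma^{-d}\big(1+\|f_\lambda\|_\omega^2+\lambda\|f_\lambda\|_\infty^2\big)\le Cm\lambda^{2r+2}.$$
Apply Lemma 1 to $h$ and to $A$, with $\varepsilon=C\lambda^{r+1}$ and with $\delta/2$ in place of $\delta$. □

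## 4. Approximation error estimate

We have $f_\rho-f_\lambda=V_p^{-r}\lambda(T+\lambda I)^{-1}T^rg$, and $\lambda s^r\le\lambda^r(s+\lambda)$ for $s\ge0$. As in [12], the spectral theorem gives
$$\|f_\lambda-f_\rho\|_\omega\le C\lambda^r.\tag{4.1}$$
The window enters the means of $h$ and $A$ only through the function $p_\sigma(x)=\int_X\Phi_\sigma(x,u)p(u)\,du$. We bound its distance from $p$ by the usual argument for the integrated bias of a density estimator [13, Section 1.2]. Here $L^2(X)$ and $|X|$ refer to Lebesgue measure.

**Lemma 2.** $\|p_\sigma-p\|_{L^2(X)}\le C\lambda$.

**Proof.** Extend $p$ by zero outside $X$, and let $w\in\mathbb R^d$. Use the Hölder condition where $x+w\in X$, and use $p^2\le c_pp$ together with (1.3) where $x+w\notin X$. This gives
$$\int_X|p(x+w)-p(x)|^2dx\le\big(c_p^2|X|+c_p^3\big)|w|^{2\tau}.$$
Since $\Phi_\sigma(x,\cdot)$ has integral $1$ over $\mathbb R^d$, (1.1) and Minkowski's inequality yield
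$$\|p_\sigma-p\|_{L^2(X)}\le\int_{\mathbb R^d}\gamma(v)\|p(\cdot+\sigma v)-p\|_{L^2(X)}dv\le C\sigma^\tau\int_{\mathbb R^d}\gamma(v)|v|^\tau dv\le C\lambda.\qquad\square$$

**Proposition 2.** *We have $\|\mathbb Eh-\lambda f_\lambda\|_K\le C\lambda^{r+1}$ and $\mathbb EA\succeq-C\lambda^2I$.*

**Proof.** By (2.2),
$$\mathbb Eh-\lambda f_\lambda=\int_X(p_\sigma-p)(x)\,(f_\rho-f_\lambda)(x)\,K_x\,p(x)\,dx.$$
By the Cauchy–Schwarz inequality in $L^2(X)$, its norm is at most $\sqrt\kappa\,\|p_\sigma-p\|_{L^2(X)}\|f_\rho-f_\lambda\|_\omega$. Next, $4p_\sigma p\ge-(p_\sigma-p)^2$, so for $f\in\mathcal H_K$,
$$\langle(\mathbb EA)f,f\rangle_K=\int_Xf^2p_\sigma p\,dx\ge-\frac\kappa4\|p_\sigma-p\|_{L^2(X)}^2\|f\|_K^2.$$
Both claims now follow from Lemma 2 and (4.1). □

## 5. Learning rate and conclusion

**Proof of Theorem 1.** (a) Note that $\lambda^2\le\lambda^{r+1}$. By Propositions 1 and 2, there is a constant $C_1$ such that, with confidence $1-\delta$,
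$$\|\widehat h-\lambda f_\lambda\|_K\le C_1\lambda^{r+1}\log(2/\delta),\qquad\widehat A\succeq-C_1\lambda^{r+1}\log(2/\delta)\,I.$$
Take $\widetilde C\ge2C_1$. Then either of the conditions $\Phi\ge0$ and $\eta\le1$ ensures $\widehat A\succeq-\frac\lambda2I$. So the minimizer exists and is unique, and (2.4) gives
$$\|f^\sigma_{\mathbf z,\lambda}-f_\lambda\|_K\le2C_1\lambda^r\log(2/\delta).\tag{5.1}$$
Since $\|\cdot\|_\nu\le\sqrt\kappa\|\cdot\|_K$, adding (4.1) and enlarging $\widetilde C$ proves (a).

(b) We also have $\|\cdot\|_{\rho_X}\le\sqrt\kappa\|\cdot\|_K$, so (5.1) and (1.5) give the bound in $L^2_{\rho_X}$. Conversely, suppose that this bound holds with $\delta=\frac14$ for all large $m$. For large $m$, some sample satisfies both it and (5.1), and the triangle inequality gives (1.5). Finally, if $\inf_Xp>0$, then $\|\cdot\|_{\rho_X}^2\le\|\cdot\|_\omega^2/\inf_Xp$, so (1.5) follows from (4.1). □

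**Remark 1.** Let $\bar f$ be $f^\sigma_{\mathbf z,\lambda}$ clipped to $[-M,M]$, with $\bar f=0$ when (1.2) has no unique minimizer. Clipping does not increase the pointwise distance to $f_\rho$, and $|\bar f-f_\rho|\le2M\eta$ when $\eta>1$. So the bounds on the distance to $f_\rho$ hold for $\bar f$ for every basic window and all $m$ and $\delta$, with $\eta$ replaced by $\max(1,2M)\eta$.

The following examples are not part of the proof. They show that the two departures from the statement in [7] are forced.

**Example 1** (the $L^2_{\rho_X}$ rate can fail, for every $0<r\le1$). Let $X=[0,1]$ and $p(x)=2x$, and let $\Phi$ be the Gaussian window. Assumption 1 holds with $\tau=\frac12$ and $c_p=2$. Choose continuous functions $a_k,b_k$ $(k\ge1)$ of unit norm in $L^2_\omega$, with all supports pairwise disjoint, such that $p\ge1$ on $\operatorname{supp}a_k$ and $p\le4^{-k}$ on $\operatorname{supp}b_k$. Then
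$$\|a_k\|_{\rho_X}\le1,\qquad\|pb_k\|_{\rho_X}\le2^{-k},$$
and the functions $e_k^\pm=(a_k\pm b_k)/\sqrt2$ are orthonormal in $L^2_\omega$.

Choose sample sizes $m_1<m_2<\cdots$ so large that the corresponding parameters $\lambda_k$ satisfy $\lambda_k^r(1+\|a_k\|_\infty+\|b_k\|_\infty)^2\le2^{-k}$. With $\theta=4^{-1/r}$, define
$$K(x,u)=\sum_k\lambda_k\big(e_k^+(x)e_k^+(u)+\theta e_k^-(x)e_k^-(u)\big),\qquad f_\rho=\sum_k\frac{\lambda_k^r}{\sqrt2\,k}\Big(e_k^++\frac14e_k^-\Big),$$
and let $y=f_\rho(x)$. Both series converge uniformly, so $K$ is a Mercer kernel and $y$ is bounded. Since $Te_k^+=\lambda_ke_k^+$ and $Te_k^-=\theta\lambda_ke_k^-$,
$$L_K^{-r}f_\rho=V_p^r\sum_k\frac{a_k}k\in L^2_{\rho_X}.$$
Thus all hypotheses of [7, Theorem 1] hold. However, $f_\rho-f_\lambda=\lambda(T+\lambda I)^{-1}f_\rho$, so at $m=m_k$,
$$2^{-k}\|f_\rho-f_{\lambda_k}\|_{\rho_X}\ge\langle f_\rho-f_{\lambda_k},b_k\rangle_\omega=\frac{\lambda_k^r}{2k}\Big(\frac12-\frac1{4(1+\theta)}\Big)\ge\frac{\lambda_k^r}{8k}.$$
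Hence (1.5) fails. By (5.1) with $\delta=\frac14$, for $m=m_k$ and any $n$ we have
$$\|f^\sigma_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\ge\Big(\frac{2^k}{8k}-C\Big)\lambda_k^r$$
with probability at least $\frac34$. So no constant $\widetilde C$ makes the bound of [7] valid.

**Example 2** (a signed window can leave the estimator undefined). Let $X=[0,1]$, $p\equiv1$, $\tau=\frac12$, $K\equiv1$ and $y\equiv0$. Take $\Phi(x,u)=\phi(x-u)$, where $\phi$ is continuous and compactly supported, $\int\phi=1$ and $\phi(0)<-1$. For any $m$ and $n$, with positive probability the inputs lie so close together that $\Phi_\sigma(x_i,x_j)<-1$ for all $i,j$. Since $\lambda\le1$, the functional $J$ is then unbounded below on the constants. So for fixed $m$ and $n$, even the existence of $f^\sigma_{\mathbf z,\lambda}$ cannot be asserted at every confidence level.

In conclusion, the learning rate comes from a single estimate: the gradient of $J$ at $f_\lambda$ has size $\lambda^{r+1}$. Its mean is bounded by the product of the density bias $\lambda$ and the approximation error $\lambda^r$, and its fluctuation is at most of order $(m\sigma^d)^{-1/2}=\lambda^{r+1}$. The sample error estimate uses only the energy bound (2.3) on $f_\lambda$. The same proof therefore covers $r<\frac12$, where the $\mathcal H_K$-norm appearing in [7, (3.6)] need not stay bounded.
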